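# Asymptotic Normality of Approximate Proximal Point Methods: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Asi and Duchi that the averaged iterates of any approximate proximal point (aProx) method are asymptotically normal, with the optimal covariance, whenever the iterates stay bounded. One deterministic inequality, evaluated at three points, supplies everything we need to know about the models. The rest is a scalar induction and a summation by parts. The proof uses no almost sure convergence argument, matrix products, or subgradient comparison theorem, and its only distributional input is the i.i.d. central limit theorem. The original proof relies on two conditions that its statement omits. We show that the conclusion can fail without either one, and we weaken the second to its sharp form.

## 1 Introduction

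In this paper, we study the limiting distribution of model-based methods for the convex problem

$$
\text{minimize } F(x)=\mathbb E[f(x;S)]\quad\text{subject to } x\in\mathcal X. \tag{1}
$$

Here $\mathcal X\subset\mathbb R^n$ is closed and convex, and each $f(\cdot;s):\mathbb R^n\to\mathbb R$ is convex. Given $x_1\in\mathcal X$ and independent copies $S_1,S_2,\ldots$ of $S$, the aProx methods of Asi and Duchi [2] compute

$$
x_{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_{x_k}(x;S_k)+\frac1{2\alpha_k}\|x-x_k\|^2\Big\}. \tag{2}
$$

We take $\alpha_k=\alpha_0k^{-\beta}$ throughout, with $\alpha_0>0$ and $\beta\in(\frac12,1)$. The *model* $f_x(\cdot;s)$ is subject to two conditions.

**(C.i)** It is convex and has a subgradient at every point of $\mathcal X$.

**(C.ii)** It is everywhere at most $f(\cdot;s)$, with equality at $x$.

The stochastic subgradient, proximal point, truncated, and bundle methods all have this form. The assumptions in [2] are as follows, with $f'(x;s)$ denoting an arbitrary measurable selection from $\partial f(x;s)$.

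**Assumption A1.** The solution set $\mathcal X^\star$ of (1) is non-empty, and $\mathbb E\|f'(x^\star;S)\|^2\le\sigma^2<\infty$ for $x^\star\in\mathcal X^\star$.

**Assumption A2.** For some finite non-decreasing function $\mathsf G_{\rm big}$, every $x\in\mathcal X$ satisfies $\mathbb E\|f'(x;S)\|^2\le\mathsf G_{\rm big}(\operatorname{dist}(x,\mathcal X^\star))$.

**Assumption A3.** The minimizer $x^\star$ is unique. On some fixed ball around it, $F$ is $\mathcal C^2$ and $\nabla f(\cdot;s)$ is $L(s)$-Lipschitz. Moreover, $H:=\nabla^2F(x^\star)\succ0$ and $\mathbb E[L(S)^2]<\infty$.

Their main result [2, Theorem 2] says that if the iterates are almost surely bounded, then

$$
\frac1{\sqrt k}\sum_{i=1}^k(x_i-x^\star)\ \xrightarrow{d}\ \mathsf N\big(0,\;H^{-1}\operatorname{Cov}(\nabla f(x^\star;S))H^{-1}\big). \tag{3}
$$

The proof in [2, Appendix A] uses two further properties. It writes each update as an unconstrained implicit subgradient step, which presumes that the constraint is inactive. It also takes the remainder $R(x):=\nabla F(x)-H(x-x^\star)$ to be $O(\|x-x^\star\|^2)$, which does not follow from $F\in\mathcal C^2$. We make both explicit, the second in a weaker form (note that $1/\beta<2$).

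**Assumption A4.** (i) The point $x^\star$ is interior to $\mathcal X$. (ii) $R(x)=o(\|x-x^\star\|^{1/\beta})$ as $x\to x^\star$.

Our development has three parts.

1. In Section 2, we show that the direction of a model-based step is an approximate subgradient at the *current* point, with an error controlled by its own distance from a true subgradient. This gives all the one-step estimates in a few lines.
2. In Section 3, we prove (3). We bound each error in expectation on an arbitrarily large ball, so we never need to show that the iterates enter, or remain in, the region where $f$ is smooth.
3. In Section 4, we show that (3) is false if either part of Assumption A4 is dropped, and even if $o$ is replaced by $O$ in part (ii).

### 1.1 Related work

For stochastic gradient methods, the limit (3) is due to Ruppert [13] and to Polyak and Juditsky [12], who also allow a remainder of order less than two. Asi and Duchi's proof is the only one we know for general models under Assumptions A1–A3. It first establishes almost sure convergence through the Robbins–Siegmund lemma. It then imports the matrix-product expansion of [12] and controls the errors through eight lemmas, among them a subgradient comparison theorem of Davis, Drusvyatskiy, and Paquette [8].

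Replacing matrix products with summation by parts is a known device; see Bach and Moulines [3], Godichon-Baggioni [10], and An and Huo [1]. Our outer argument follows this line. The closest work is that of Lee, Lee, and Won [11], who bound the expected difference between a proximal step and a gradient step and derive error bounds for the average. They treat only the exact model $f_x=f$, under global smoothness and curvature conditions. There the step is a gradient of $f$ at the new point, so Lipschitz continuity applies to it directly. That reasoning is unavailable for a non-smooth model.

We borrow several smaller ideas as well. Viewing the step as an approximate subgradient at the center is classical for bundle methods [6]. The induction for the mean square error is a case of Chung's lemma [5]. Stopping on exit from a ball appears in [2, 12], and Dereich [9] bounds a stopped Taylor remainder much as we do. Part (b) of Lemma 1 below is [2, Lemma 3.4], which we reprove.

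Our contribution is the self-bounding argument for Lemma 1(c) and the resulting estimate (8), which holds far from $x^\star$ as well as near it. The first removes the comparison theorem. The second removes the almost sure analysis that [2] uses to handle steps outside the smooth region.

**Notation.** Norms are Euclidean, and $B(x,\delta)$ is a closed ball. We write $\mathbb E_k$ for expectation over $S_k$ with $S_1,\ldots,S_{k-1}$ held fixed. As in [2], models and subgradient selections are taken to be measurable. Conditions (C.i)–(C.ii) imply that a subgradient of $f_x(\cdot;s)$ at $x$ is also a subgradient of $f(\cdot;s)$ at $x$.

## 2 A single model-based step

Fix $x\in\mathcal X$, a stepsize $\alpha>0$, and a sample $s$, which we suppress. Let $g$ be a subgradient of $f_x$ at $x$. Write the result of the update (2) as $x^+=x-\alpha v$, and let $e=v-g$ measure its departure from a plain subgradient step.

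**Lemma 1.** *Let Conditions (C.i)–(C.ii) hold.*

*(a) We have $\|e\|\le\|g\|$.*

*(b) For all $y\in\mathcal X$, $\ \|x^+-y\|^2\le\|x-y\|^2-2\alpha[f(x)-f(y)]+\alpha^2\|g\|^2$.*

*(c) If $B(x,\delta)\subset\mathcal X$ for some $\delta>0$ and $\nabla f$ is $L$-Lipschitz on this ball, then $\|e\|\le2\alpha\|g\|\,(L+\|g\|/\delta)$.*

**Proof.** The first-order optimality condition for (2) reads

$$
f_x(z)\ge f_x(x^+)+\langle v,z-x^+\rangle\qquad\text{for all }z\in\mathcal X. \tag{4}
$$

Since $f(z)\ge f_x(z)$ and $f_x(x^+)\ge f(x)-\alpha\langle g,v\rangle$, it follows that

$$
f(z)\ge f(x)+\langle v,z-x\rangle+\alpha\langle e,v\rangle\qquad\text{for all }z\in\mathcal X. \tag{5}
$$

By Cauchy–Schwarz, $\langle e,v\rangle\ge\|e\|^2-\|e\|\|g\|$. We now evaluate (5) at three points.

Taking $z=x$ gives $\langle e,v\rangle\le0$, and hence (a).

Taking $z=y$ gives

$$
\begin{aligned}
\|x^+-y\|^2-\|x-y\|^2&=2\alpha\langle v,y-x\rangle+\alpha^2\|v\|^2\\
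&\le2\alpha[f(y)-f(x)]+\alpha^2\big(\|v\|^2-2\langle e,v\rangle\big).
\end{aligned}
$$

The last parenthesis equals $\|g\|^2-\|e\|^2$, which proves (b).

For (c), we may assume $g\ne0$ by (a). Set $M=L+\|g\|/\delta$ and take $z=x+e/M$, which lies in $B(x,\delta)$ by (a). As $g=\nabla f(x)$, smoothness gives $f(z)\le f(x)+\langle g,z-x\rangle+\frac M2\|z-x\|^2$. Comparing this with (5), we find

$$
\frac{\|e\|^2}{2M}\le-\alpha\langle e,v\rangle\le\alpha\|e\|\|g\|.
$$

Thus $\|e\|\le2\alpha M\|g\|$. ∎

Part (c) requires no smoothness of the model, and it holds even when $x^+$ lands outside $B(x,\delta)$.

## 3 Asymptotic normality

Let $g_k,v_k,e_k$ denote the vectors of Section 2 at iteration $k$, and define

$$
\Delta_k=x_k-x^\star,\qquad \bar g_k=\mathbb E_k[g_k],\qquad \xi_k=\nabla f(x^\star;S_k).
$$

Integrating the subgradient inequality shows that $\bar g_k\in\partial F(x_k)$, so $\bar g_k=\nabla F(x_k)$ when $x_k$ is near $x^\star$. In the same way $\mathbb E[\xi_k]=\nabla F(x^\star)$, which is zero under Assumption A4(i).

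**Theorem 1.** *Let Assumptions A1–A4 hold, and let $x_k$ follow (2) with any models satisfying (C.i)–(C.ii). If $\sup_k\|x_k\|<\infty$ almost surely, then*

$$
\frac1{\sqrt k}\sum_{i=1}^k(H\Delta_i+\xi_i)\xrightarrow{p}0. \tag{6}
$$

*Consequently, the limit (3) holds.*

We record one consequence before giving the proof. Asi and Duchi obtain boundedness from the following accuracy condition, whose label we keep.

**(C.iv)** For some $\epsilon>0$ and some $K(s)\ge0$ with $\mathbb E[K(S)]<\infty$, every update satisfies
$$f(x^+;s)\le f_x(x^+;s)+\frac{1-\epsilon}{2\alpha}\|x^+-x\|^2+K(s)\alpha.$$

**Corollary 1.** *Under Assumptions A1–A4, the limit (3) holds for all models satisfying (C.i), (C.ii), and (C.iv). In particular, it holds for the stochastic proximal point method.*

Appendix B gives their brief boundedness argument for completeness.

### 3.1 Proof of Theorem 1

Choose $\delta,\mu>0$ so that $B(x^\star,2\delta)$ lies both in $\mathcal X$ and in the ball of Assumption A3, and so that $\nabla^2F$ has eigenvalues at least $\mu$ there. Fix a radius $r\ge\delta$ and set

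$$
G=\mathsf G_{\rm big}(r),\qquad I_k=\mathbf 1\Big\{\max_{i\le k}\|\Delta_i\|\le r\Big\},\qquad I_\infty=\lim_kI_k.
$$

The indicators $I_k$ are non-increasing, and $I_k$ depends only on $S_1,\ldots,S_{k-1}$. Constants $C$ are deterministic and may depend on $r$, but not on $k$.

**Step 1: bounds on the ball of radius $r$.** Suppose $\|\Delta_k\|\le r$. With $t=\delta/r$ and $\lambda=\mu t/2$, convexity gives

$$
F(x_k)-F(x^\star)\ge\frac{F(x^\star+t\Delta_k)-F(x^\star)}t\ge\lambda\|\Delta_k\|^2. \tag{7}
$$

We also have

$$
\mathbb E_k\|e_k\|\le C\big(\alpha_k+\|\Delta_k\|^2\big)\qquad\text{and}\qquad\mathbb E_k\|g_k-\xi_k\|^2\le C\|\Delta_k\|^2. \tag{8}
$$

Indeed, if $\|\Delta_k\|\le\delta$, then Lemma 1(c) and Cauchy–Schwarz bound the first expectation by $2\alpha_k\big(\sqrt{G\,\mathbb E[L(S)^2]}+G/\delta\big)$. Assumption A3 bounds the second by $\mathbb E[L(S)^2]\|\Delta_k\|^2$. If instead $\|\Delta_k\|>\delta$, then Lemma 1(a) and Assumption A2 bound the two expectations by $\sqrt G$ and $4G$. This suffices because $1<\|\Delta_k\|^2/\delta^2$.

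**Step 2: the mean square error.** We claim that

$$
u_k:=\mathbb E\big[I_k\|\Delta_k\|^2\big]\le C\alpha_k. \tag{9}
$$

Lemma 1(b) with $y=x^\star$, the bound (7), and $I_{k+1}\le I_k$ yield

$$
u_{k+1}\le(1-2\lambda\alpha_k)u_k+G\alpha_k^2.
$$

Choose $k_0$ so that $1/k\le\lambda\alpha_k\le\frac12$ for $k\ge k_0$, and let $A=\max\{G/\lambda,\ r^2/\alpha_{k_0}\}$. Then $u_k\le r^2\le A\alpha_k$ for $k\le k_0$. If $u_k\le A\alpha_k$ for some $k\ge k_0$, then

$$
u_{k+1}\le A\alpha_k(1-\lambda\alpha_k)\le A\alpha_k(1-1/k)\le A\alpha_{k+1}.
$$

This proves (9) by induction.

**Step 3: summing the updates.** Let $\zeta_i=g_i-\xi_i-\bar g_i$, so that

$$
\bar g_i+\xi_i=v_i-e_i-\zeta_i.
$$

We sum the three terms on the right separately. Since $v_i=(\Delta_i-\Delta_{i+1})/\alpha_i$,

$$
\sum_{i=1}^kv_i=\frac{\Delta_1}{\alpha_1}-\frac{\Delta_{k+1}}{\alpha_k}+\sum_{i=2}^k\Big(\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\Big)\Delta_i.
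$$

The coefficients in the last sum are at most $Ci^{\beta-1}$, and (9) gives $\mathbb E[I_\infty\|\Delta_i\|]\le Ci^{-\beta/2}$. Hence $\mathbb E\big[I_\infty\|\sum_{i\le k}v_i\|\big]\le Ck^{\beta/2}$.

Next, $\zeta_i$ is $g_i-\xi_i$ minus its conditional mean, so the $I_i\zeta_i$ are martingale differences. By (8), (9), and orthogonality,

$$
\mathbb E\sum_{i=1}^kI_i\|e_i\|\le Ck^{1-\beta}\qquad\text{and}\qquad\mathbb E\Big\|\sum_{i=1}^kI_i\zeta_i\Big\|^2\le C\sum_{i=1}^ku_i\le Ck^{1-\beta}.
$$

Every $I_i$ equals one when $I_\infty=1$. As $\frac12<\beta<1$, we conclude that

$$
\mathbb E\Big[I_\infty\Big\|\sum_{i=1}^k(\bar g_i+\xi_i)\Big\|\Big]\le C\big(k^{\beta/2}+k^{1-\beta}\big)=o(\sqrt k). \tag{10}
$$

**Step 4: linearization.** This is the only step that uses Assumption A4(ii). For each $\eta>0$ there is $C_\eta<\infty$ such that

$$
\|\bar g_i-H\Delta_i\|\le\eta\|\Delta_i\|^{1/\beta}+C_\eta\|\Delta_i\|^2\qquad\text{whenever }\|\Delta_i\|\le r.
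$$

The first term suffices on a small ball around $x^\star$. The second suffices outside that ball, because the left side is at most $\sqrt G+\|H\|r$. Jensen's inequality and (9) give $\mathbb E[I_i\|\Delta_i\|^{1/\beta}]\le u_i^{1/(2\beta)}\le Ci^{-1/2}$, so

$$
\mathbb E\sum_{i=1}^kI_i\|\bar g_i-H\Delta_i\|\le C\big(\eta\sqrt k+C_\eta k^{1-\beta}\big),
$$

with $C$ independent of $\eta$. As $\eta$ is arbitrary, the left side is $o(\sqrt k)$. Together with (10) and Markov's inequality, this shows that for every $\tau>0$,

$$
\limsup_{k\to\infty}\ \mathbb P\Big(\Big\|\sum_{i=1}^k(H\Delta_i+\xi_i)\Big\|>\tau\sqrt k\Big)\le\mathbb P(I_\infty=0)=\mathbb P\Big(\sup_i\|\Delta_i\|>r\Big).
$$

The iterates are almost surely bounded, so letting $r\to\infty$ gives (6). Finally, the $\xi_i$ are i.i.d., centered, and square integrable. The central limit theorem and Slutsky's lemma therefore give (3). ∎

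## 4 Necessity of the additional assumption

Both examples below satisfy Assumptions A1–A3 and have bounded iterates. In each, $n=1$, $x^\star=0$, and $S$ is uniform on $\{-1,1\}$, and (3) would assert convergence to $\mathsf N(0,1)$.

**Example 1** (A minimizer on the boundary). Take $\mathcal X=[0,1]$ and $f(x;s)=\frac12(x-s)^2$, so that $R\equiv0$. Every iterate is non-negative, and so (3) fails. For the limits that arise under active constraints, see Davis, Drusvyatskiy, and Jiang [7]. ◇

**Example 2** (A remainder of critical order). Fix $\beta\in(\frac12,1)$ and let $p=1/\beta\in(1,2)$. Take $\mathcal X=\mathbb R$ and $f(x;s)=F(x)+sx$, where

$$
F'(x)=x+\tfrac18|x|^p\qquad\text{for }|x|\le2,
$$

and $F''$ is extended continuously by constants outside $[-2,2]$. Then $F$ is $\mathcal C^2$ with $\frac12\le F''\le\frac32$, and $R(x)=\frac18|x|^{1/\beta}$ near zero. Run the stochastic gradient method with $x_1=1$ and $\alpha_0=\frac13$. We show in Appendix A that $|x_k|\le2$ for all $k$, yet (3) fails. ◇

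The cause of the second failure is the bias created by the nonlinear term. Belomestny, Naumov, and Samsonov [4] study the same effect for Lipschitz Hessians, where it slows convergence to the normal law without preventing it.

## Appendix A. Proof of the claims in Example 2

Write $F'(x_k)=h_kx_k$, where $h_k\in[\frac12,\frac32]$ is a function of $x_k$. Then

$$
x_{k+1}=(1-\alpha_kh_k)x_k-\alpha_kS_k,\qquad 0\le1-\alpha_kh_k\le1-\alpha_k/2.
$$

Induction gives $|x_k|\le2$. Thus (9) and (10), which do not use Assumption A4(ii), hold with $r=2$ and $I_\infty\equiv1$.

Let $u_k=\mathbb E[x_k^2]$ and $w_k=\mathbb E[x_k^4]$. Expanding the recursion and using (9), we have for some constant $D$ that

$$
\begin{aligned}
u_{k+1}&\ge(1-3\alpha_k)u_k+\alpha_k^2,\\
w_{k+1}&\le(1-\alpha_k/2)w_k+6\alpha_k^2u_k+\alpha_k^4\le(1-\alpha_k/2)w_k+D\alpha_k^3.
\end{aligned}
$$

The first inequality gives $u_k\ge\alpha_k/3$ by induction. For large $k$ we have $\alpha_{k+1}^2\ge(1-\alpha_k/4)\alpha_k^2$, so the second propagates any bound $w_k\le A\alpha_k^2$ with $A\ge4D$. Hence $w_k\le C\alpha_k^2$.

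Hölder's inequality gives $u_k\le(\mathbb E|x_k|^p)^\theta w_k^{1-\theta}$ with $\theta=2/(4-p)$, and Jensen's inequality gives $\mathbb E|x_k|^{2p}\le w_k^{p/2}$. Since $\alpha_k^{p/2}$ is a constant multiple of $k^{-1/2}$, there is $c>0$ with

$$
ck^{-1/2}\le\mathbb E|x_k|^p\le\big(\mathbb E|x_k|^{2p}\big)^{1/2}\le Ck^{-1/2}.
$$

It follows that $T_k:=\frac1{8\sqrt k}\sum_{i\le k}|x_i|^p$ is bounded in $L^2$ and has mean at least $c/8$. By (10),

$$
\frac1{\sqrt k}\sum_{i=1}^kx_i=-\frac1{\sqrt k}\sum_{i=1}^kS_i-T_k+Z_k,\qquad\text{where }\mathbb E|Z_k|\to0.
$$

The left side is therefore uniformly integrable, with mean at most $-c/8+o(1)$. It cannot converge in distribution to a centered law. ∎

## Appendix B. Proof of Corollary 1

This is the argument of [2, Theorem 1], in the notation of Section 2. Let $\xi\in\partial f(x^\star)$. Inequality (4), Conditions (C.ii) and (C.iv), and the convexity of $f$ give

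$$
\langle v,x^\star-x^+\rangle\le f(x^\star)-f_x(x^+)\le\langle\xi,x^\star-x+\alpha v\rangle+\tfrac{1-\epsilon}2\alpha\|v\|^2+K\alpha.
$$

Substitute this into the identity $\|x^+-x^\star\|^2=\|x-x^\star\|^2+2\alpha\langle v,x^\star-x^+\rangle-\alpha^2\|v\|^2$. As $2\langle\xi,v\rangle-\epsilon\|v\|^2\le\|\xi\|^2/\epsilon$, we obtain

$$
\|x^+-x^\star\|^2\le\|x-x^\star\|^2-2\alpha\langle\xi,x-x^\star\rangle+\alpha^2\big(\|\xi\|^2/\epsilon+2K\big).
$$

Since $\mathbb E[\xi_k]=0$, the sequence

$$
\|\Delta_k\|^2+\big(\sigma^2/\epsilon+2\,\mathbb E[K(S)]\big)\sum_{i\ge k}\alpha_i^2
$$

is a non-negative supermartingale. It is thus almost surely bounded, and Theorem 1 applies. The proximal point model $f_x=f$ satisfies (C.iv) with $\epsilon=1$ and $K=0$. ∎
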